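\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\vF}{\mathbf{v}_{\mathrm{F}}}
\newcommand{\FNN}{\mathrm{FNN}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\dd}{\,\mathrm{d}}

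\title{\bf An Elementary Proof of Consistency for the Conditional F\"ollmer Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chang, Ding, Jiao, Li and Yang proved that the conditional F\"ollmer flow, learned by a Lipschitz ReLU network and integrated by Euler's method, is consistent in the Wasserstein-2 distance. We give a short, self-contained proof for the same estimator under the same assumptions. The key is that any polynomial rate for the velocity error suffices, however small its exponent. A histogram then replaces the covering number analysis, and McShane's minimum formula provides the approximating network. The proof also removes the thresholds on the two tuning constants, allows arbitrarily large networks, and improves the bound on the squared distance from $(\log n)^{-1/2}$ to $(\log n)^{-a}$ for any $a<1$ by stopping later.
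\end{abstract}

\noindent{\it Keywords:} conditional sampling, flow matching, Lipschitz networks, Wasserstein consistency.

\section{Introduction}

Generating an image from a prompt and predicting a response from covariates both call for samples from a conditional distribution that is known only through data. Flow-based methods \citep{albergo2023,lipman2023} fit a velocity field by least squares and move Gaussian noise along the resulting ordinary differential equation (ODE). A statistical guarantee for such a method has to account for the network, the finite sample and the numerical solver together.

A small regression error does not by itself imply a small Wasserstein error \citep{zhou2026}. The usual link is Gr\"onwall's inequality, applied with a Lipschitz bound on the \emph{learned} field \citep{albergo2023,benton2024}. In this way \citet{chang2024} prove consistency of the conditional F\"ollmer flow for targets with bounded support, and \citet{zhou2025} obtain an unconditional analogue. \citet{gao2026} reach nearly minimax rates for smooth positive densities, using networks with a built-in one-sided Lipschitz bound.

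This use of Gr\"onwall's inequality accounts for much of the length of the proof in \citet{chang2024}. With $n$ observations, response dimension $d_x$, condition dimension $d_y$ and stopping time $T=1-C(\log n)^{-1/2}$, it multiplies the squared velocity error by
\[
\exp\{2d_x^2(1-T)^{-2}\}=n^{2d_x^2/C^2}.
\]
To offset this factor, they establish the specific rate $n^{-2/(d_x+d_y+5)}$. That takes a sparse network with a sharp parameter count, an entropy bound for such networks, and two covering arguments.

In this paper, we prove their main theorem (Theorem 2 there) without these ingredients. Our argument differs in three respects.

Firstly, we apply Gr\"onwall's inequality to the \emph{true} field. Its Lipschitz constant at time $t$ is at most $d_x(1-t)^{-2}$, so errors grow only by $\exp\{d_x(1-T)^{-1}\}=n^{o(1)}$. This requires a uniform bound on the velocity error, which follows from a Gaussian lower bound on the density. One comparison covers estimation and discretization, and any polynomial rate is enough. The closest earlier step we know is in \citet{he2026}, who also pass from average to uniform error before comparing ODEs, for two-layer networks and a different training objective.

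Secondly, since the exponent no longer matters, the generalization error can be bounded by a histogram. This is the partition argument for robust losses \citep{xu2012}. It uses the Lipschitz constraints and nothing about the architecture.

Thirdly, we approximate the true field by the minimum formula of \citet{mcshane1934}. This formula is familiar in network approximation, with a depth that grows with the number of nodes \citep{beck2022,hong2026}. The class here has fixed depth, for which \citet{chang2024}, like \citet{hong2024}, use simplicial interpolation. We observe that on a grid the minimum takes just one layer per coordinate.

Sections \ref{sec:prelim} and \ref{sec:sampling} recall the flow and the sampler. Section \ref{sec:theory} derives the main theorem from three propositions, and Section \ref{sec:discussion} discusses its scope. The supplementary material below contains all remaining proofs. They use no result of \citet{chang2024}, and rely only on elementary probability and textbook facts about ODEs.

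\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $|\cdot|_2$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, and $h_+=\max\{h,0\}$. The dimensions $d_x,d_y$ are fixed, and
\[
d=d_x,\qquad s=d_x+d_y+1,\qquad \sigma_t=\sqrt{1-t^2},\qquad \tau=1-T .
\]
Thus $\tau\le\sigma_t^2\le1$ on $[0,T]$. The Wasserstein-2 distance is denoted by $W_2$. The symbol $\tO(\cdot)$ hides a fixed power of $\log n$, and $n^{-\Omega(1)}$ denotes a quantity that is at most $n^{-b}$ for some $b>0$ and all large $n$. We often use $n^{o(1)}n^{-\Omega(1)}=n^{-\Omega(1)}$. Asymptotic bounds are uniform in the data, the condition and the network, and $n$ is always assumed large.

\subsection{Conditional F\"ollmer Flow}

Let $(\bX,\bY)\in\mathbb{R}^{d}\times\mathbb{R}^{d_y}$. Denote by $p_y$ the density of $\bY$ and by $p_{x|y}$ the conditional density of $\bX$ given $\bY$. Let $\bW\sim\mathcal{N}(\mathbf{0},\mathbf{I}_d)$ be independent of $(\bX,\bY)$, and recall that $\mathbb{P}(|\bW|_\infty>r)\le2de^{-r^2/2}$ for $r>0$. Put $\bW_t=t\bX+\sigma_t\bW$, and let $f_t(\cdot\,|\,\by)$ be its density given $\bY=\by$. The three assumptions of this paper are those of \citet{chang2024}.

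\begin{assumption}\label{as:y}
$\bY$ takes values in $\mathcal{Y}=[0,B]^{d_y}$ for a fixed $B>0$.
\end{assumption}

\begin{assumption}\label{as:x}
For every $\by\in\mathcal{Y}$, the density $p_{x|y}(\cdot\,|\,\by)$ vanishes outside $[0,1]^d$.
\end{assumption}

\begin{definition}[Conditional F\"ollmer flow]
Set $\vF(\bx,\by,t)=\{\bx+\nabla_\bx\log f_t(\bx\,|\,\by)\}/t$ for $0<t<1$, and $\vF(\bx,\by,0)=\mathbb{E}(\bX\,|\,\bY=\by)$. The flow is the solution of
\begin{equation}\label{eq:ode}
\mathrm{d}\bZ_t^\by=\vF(\bZ_t^\by,\by,t)\dd t,\qquad \bZ_0^\by=\bZ_0\sim\mathcal{N}(\mathbf{0},\mathbf{I}_d).
\end{equation}
\end{definition}

Let $\bmu(\bx,\by,t)=\mathbb{E}(\bX\,|\,\bW_t=\bx,\bY=\by)\in[0,1]^d$, defined by Bayes' formula. Differentiating the Gaussian mixture $f_t$ gives $\nabla_\bx\log f_t=(t\bmu-\bx)/\sigma_t^2$. Hence
\begin{equation}\label{eq:mean}
\vF=(\bmu-t\bx)/\sigma_t^2,\qquad 0\le t<1 .
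\end{equation}

\begin{theorem}\label{thm:flow}
Under Assumptions \ref{as:y} and \ref{as:x}, equation \eqref{eq:ode} has a unique solution on $[0,1)$ for every $\by\in\mathcal{Y}$, and
\[
\bZ_t^\by\sim f_t(\cdot\,|\,\by),\qquad |\bZ_t^\by|_\infty\le|\bZ_0|_\infty+1,\qquad
W_2^2\big(f_t(\cdot\,|\,\by),p_{x|y}(\cdot\,|\,\by)\big)\le2d(1-t).
\]
\end{theorem}

We claim no novelty for Theorem \ref{thm:flow}. Its proof in Section \ref{app:flow} combines the mixture argument of \citet{lipman2023} with covariance formulas and a coupling that also appear in \citet{chang2024}.

\section{Sampling Procedure}\label{sec:sampling}

Let $P$ be the law of $(\bX,\bY)$, and let $Q=\mathcal{U}(0,T)\otimes\mathcal{N}(\mathbf{0},\mathbf{I}_d)$ be the law of the time and the noise. For a bounded field $\bv$, define
\[
\ell_\bv(\bx,\by,t,\bw)=\big|\bx-t\bw/\sigma_t-\bv(t\bx+\sigma_t\bw,\by,t)\big|_2^2,\qquad
\mathcal{L}(\bv)=\int\ell_\bv\dd(P\otimes Q),
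\]
and define $\mathcal{L}(\vF)$ in the same way. The response $\bX-t\bW/\sigma_t$ equals $(\bX-t\bW_t)/\sigma_t^2$. By \eqref{eq:mean}, its conditional mean given $(\bW_t,\bY)$ is $\vF(\bW_t,\bY,t)$. Therefore
\begin{equation}\label{eq:excess}
\mathcal{L}(\bv)-\mathcal{L}(\vF)=\|\bv-\vF\|^2,\qquad\text{where}\quad
\|\be\|^2:=\frac1T\int_0^T\mathbb{E}|\be(\bW_t,\bY,t)|_2^2\dd t .
\end{equation}

\begin{definition}[Network class]\label{def:fnn}
The class $\FNN=\FNN(L,M,J,K,\kappa,\gamma_1,\gamma_2,\gamma_3)$ consists of the ReLU networks $\bv:\mathbb{R}^d\times\mathcal{Y}\times[0,T]\to\mathbb{R}^d$ with at most $L$ hidden layers, width at most $M$, and at most $J$ nonzero parameters, each bounded by $\kappa$ in absolute value, such that $|\bv|_2\le K$ and
\[
|\bv(\bx,\by,t)-\bv(\bx',\by',t')|_\infty\le\gamma_1|\bx-\bx'|_2+\gamma_2|\by-\by'|_2+\gamma_3|t-t'| .
\]
\end{definition}

Let $P_n$ and $Q_m$ be the empirical measures of $n$ i.i.d.\ draws from $P$ and $m\ge n$ i.i.d.\ draws from $Q$. The estimator of \citet{chang2024}, who take $m=n$, is
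\begin{equation}\label{eq:erm}
\hat\bv\in\mathop{\arg\min}_{\bv\in\FNN}\widehat{\mathcal{L}}(\bv),\qquad
\widehat{\mathcal{L}}(\bv)=\int\ell_\bv\dd(P_n\otimes Q_m).
\end{equation}
Given a field $\bv$ and the times $t_k=kT/N$, Euler's method produces the polygonal path
\begin{equation}\label{eq:euler}
\tilde\bZ_0^\by=\bZ_0,\qquad
\tilde\bZ_t^\by=\tilde\bZ_{t_k}^\by+(t-t_k)\,\bv(\tilde\bZ_{t_k}^\by,\by,t_k),\quad t_k\le t\le t_{k+1},\quad 0\le k<N.
\end{equation}
Write $\tilde p_T^{\,\bv}(\cdot\,;\by)$ for the law of $\tilde\bZ_T^\by$ with $\bv$ held fixed. The sampler returns $\tilde\bZ_T^\by$ for $\bv=\hat\bv$.

\section{Theoretical Analysis}\label{sec:theory}

The last assumption concerns the dependence on the condition.

\begin{assumption}\label{as:lip}
There are constants $C_y>0$ and $\alpha,\beta\ge0$ such that, for all $R\ge1$ and $T\in[0,1)$,
\[
|\vF(\bx,\by,t)-\vF(\bx,\by',t)|_\infty\le\omega_{R,T}|\by-\by'|_2,\qquad \omega_{R,T}=C_yR^\alpha(1-T)^{-\beta},
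\]
whenever $|\bx|_\infty\le R$, $\by,\by'\in\mathcal{Y}$ and $0\le t\le T$.
\end{assumption}

Fix any $C>0$, $\xi>0$ and $a\in(0,1)$. From now on,
\begin{equation}\label{eq:TN}
T=1-C(\log n)^{-a},\qquad N\ge n^\xi .
\end{equation}
We call $\FNN$ \emph{admissible} if there is $c>0$ such that, with $R=c(\log n)^{1/2}$ and $n$ large,
\begin{gather}
L\ge s+2,\qquad \min\{M,J,\kappa\}\ge n^c,\label{eq:size}\\
K\ge d^{1/2}R\tau^{-1},\quad \gamma_1\ge d^{1/2}\tau^{-2},\quad \gamma_2\ge d_y^{1/2}\omega_{R,T},\quad \gamma_3\ge6dR\tau^{-3},\label{eq:lower}\\
K+\gamma_1+\gamma_2+\gamma_3=\tO(1).\label{eq:upper}
\end{gather}

\begin{remark}\label{rem:class}
The class in Proposition 2 and Theorem 2 of \citet{chang2024} is admissible. It is specified through an accuracy $\varepsilon=n^{-1/(s+4)+o(1)}$ and the quantity $\Lambda=\log\{d/(\varepsilon\tau)\}$, which is of order $\log n$. Its parameters satisfy
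\begin{gather*}
M,J=n^{s/(s+4)+o(1)},\qquad \kappa=n^{1/(s+4)+o(1)},\qquad L\propto s,\qquad K\propto(d\Lambda)^{1/2}\tau^{-1},\\
\gamma_1=d^{3/2}\tau^{-2},\qquad \gamma_2\propto d_y^{1/2}C_y\Lambda^{\alpha/2}\tau^{-\beta},\qquad \gamma_3\propto d^{3/2}\Lambda^{1/2}\tau^{-3}.
\end{gather*}
For small $c$, conditions \eqref{eq:size}--\eqref{eq:upper} restrict the proportionality constants in only two ways: $L\ge s+2$, and $\gamma_2\ge d_y^{1/2}C_y\tau^{-\beta}$ if $\alpha=0$. The constants of \citet{chang2024} meet both, since they are set by a construction with more than $2s$ hidden layers and with this bound in $\by$.
\end{remark}

The following three propositions are proved in Sections \ref{app:approx}, \ref{app:gen} and \ref{app:stab}. In each of them, Assumptions \ref{as:y}--\ref{as:lip} and \eqref{eq:TN} hold, and $\FNN$ is admissible.

\begin{proposition}[Approximation]\label{prop:approx}
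Some $\bv^*\in\FNN$ satisfies $\|\bv^*-\vF\|^2=n^{-\Omega(1)}$.
\end{proposition}

\begin{proposition}[Generalization]\label{prop:gen}
With probability at least $1-n^{-2}$,
\[
\sup_{\bv\in\FNN}|\widehat{\mathcal{L}}(\bv)-\mathcal{L}(\bv)|=n^{-\Omega(1)} .
\]
\end{proposition}

\begin{proposition}[Stability]\label{prop:stab}
Fix any $b>0$. Uniformly over $\bv\in\FNN$ with $\|\bv-\vF\|^2\le n^{-b}$,
\[
\int W_2^2\big(\tilde p_T^{\,\bv}(\cdot\,;\by),f_T(\cdot\,|\,\by)\big)\,p_y(\by)\dd\by=o(\tau).
\]
\end{proposition}

On the event of Proposition \ref{prop:gen}, identity \eqref{eq:excess} and the inequality $\widehat{\mathcal{L}}(\hat\bv)\le\widehat{\mathcal{L}}(\bv^*)$ give
\[
\|\hat\bv-\vF\|^2\le\|\bv^*-\vF\|^2+2\sup_{\bv\in\FNN}|\widehat{\mathcal{L}}(\bv)-\mathcal{L}(\bv)|=n^{-\Omega(1)} .
\]
So Proposition \ref{prop:stab} applies to $\hat\bv$. By Theorem \ref{thm:flow} and the triangle inequalities for $W_2$ and $L^2(p_y)$, the integrated squared distance to the target is at most $\{(2d\tau)^{1/2}+o(\tau^{1/2})\}^2\le3d\tau$. This proves the main theorem.

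\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:y}--\ref{as:lip} hold, $(T,N)$ satisfies \eqref{eq:TN}, and $\FNN$ is admissible. For all large $n$, with probability at least $1-n^{-2}$, every minimizer $\hat\bv$ in \eqref{eq:erm} satisfies
\[
\int W_2^2\big(\tilde p_T^{\,\hat\bv}(\cdot\,;\by),p_{x|y}(\cdot\,|\,\by)\big)\,p_y(\by)\dd\by\le3d_xC(\log n)^{-a}.
\]
In particular, the left side tends to zero in probability.
\end{theorem}

Theorem 2 of \citet{chang2024} is the final assertion for the class of Remark \ref{rem:class}, with $a=1/2$, $C>d_x(d_x+d_y+5)^{1/2}$, and $N$ proportional to a power of $n$ with exponent at least $1/(d_x+d_y+5)$. The displayed bound also contains the rate and the confidence level that they derive just before that theorem.

\section{Discussion}\label{sec:discussion}

The proof shows that consistency needs no upper bound on the depth, width, size or weights of the network. The constraints \eqref{eq:upper} supply all the regularization. The thresholds on $C$ and $\xi$ are not needed either.

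Two limitations should be noted. First, we do not recover the exponent $2/(d_x+d_y+5)$ in the intermediate velocity estimate of \citet{chang2024}. It is not part of their main theorem, and doing without it is what shortens the proof. Second, our result, like theirs, is asymptotic in fixed dimension, and we have not tried to reduce the sample size from which it applies.

\appendix
\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Proof of Theorem \ref{thm:flow}}\label{app:flow}

We begin with the regularity of $\vF$, which is also used in Sections \ref{app:approx} and \ref{app:stab}.

\begin{lemma}\label{lem:reg}
The field $\vF$ is smooth in $(\bx,t)$. For any $R\ge1$, $|\bx|_\infty\le R$, $\by\in\mathcal{Y}$ and $0\le t<1$,
\[
|\vF|_\infty\le\frac{R}{1-t},\qquad |\partial_{x_j}\vF|_\infty\le\frac{1}{(1-t)^2},\qquad |\partial_t\vF|_\infty\le\frac{6dR}{(1-t)^3}.
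\]
In particular, $\vF(\cdot,\by,t)$ is $d(1-t)^{-2}$-Lipschitz on $\mathbb{R}^d$ in the Euclidean norm.
\end{lemma}

\noindent{\it Proof.} The first bound follows from \eqref{eq:mean} and $1+tR\le(1+t)R$. The vector $\bmu$ is the mean of the density on $[0,1]^d$ proportional to $e^{\Phi}p_{x|y}(\bu\,|\,\by)$, where $\Phi=(t\langle\bx,\bu\rangle-t^2|\bu|_2^2/2)/\sigma_t^2$. The support is compact, so we may differentiate under the integral. This gives smoothness and $\partial\mu_i=\operatorname{Cov}(u_i,\partial\Phi)$, the covariance being taken under this density. Writing $v_i$ for the components of $\vF$, we get
\[
\partial_{x_j}v_i=\frac{t\operatorname{Cov}(u_i,u_j)}{\sigma_t^4}-\frac{t\delta_{ij}}{\sigma_t^2},\qquad
\partial_tv_i=\frac{\operatorname{Cov}(u_i,\partial_t\Phi)-x_i+2tv_i}{\sigma_t^2}.
\]
In the first formula, both fractions are at most $(1-t)^{-2}$ in absolute value. They have the same sign if $i=j$, and the second vanishes otherwise. This gives the second bound. The third follows from $|u_i-\mu_i|\le1$ and
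\[
|\partial_t\Phi|=\sigma_t^{-4}\big|(1+t^2)\langle\bx,\bu\rangle-t|\bu|_2^2\big|\le3dR(1-t)^{-2}.\tag*{$\Box$}
\]

Fix $\by$. By Lemma \ref{lem:reg} and the Cauchy--Lipschitz theorem, \eqref{eq:ode} has a unique solution on $[0,1)$, and the map $\mathbf{F}_t:\bZ_0\mapsto\bZ_t^\by$ is a diffeomorphism of $\mathbb{R}^d$. The density $\varphi_t$ of $\mathcal{N}(t\bu,\sigma_t^2\mathbf{I}_d)$ satisfies
\[
\partial_t\varphi_t=\Big(\frac{td}{\sigma_t^2}+\frac{\langle\bx-t\bu,\bu-t\bx\rangle}{\sigma_t^4}\Big)\varphi_t
=-\nabla_\bx\cdot\Big(\frac{\bu-t\bx}{\sigma_t^2}\,\varphi_t\Big).
\]
Integrating against $p_{x|y}(\bu\,|\,\by)$ and using \eqref{eq:mean} gives $\partial_tf_t+\nabla_\bx\cdot(f_t\vF)=0$. By Liouville's formula, $\partial_t\log\det\nabla\mathbf{F}_t=(\nabla_\bx\cdot\vF)(\mathbf{F}_t,\by,t)$, so $f_t(\mathbf{F}_t\,|\,\by)\det\nabla\mathbf{F}_t$ is constant in $t$. Since $f_0$ is the standard Gaussian density, a change of variables shows that $\bZ_t^\by\sim f_t(\cdot\,|\,\by)$.

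By \eqref{eq:mean}, the derivative of $\bZ_t^\by/\sigma_t$ is $\bmu/\sigma_t^3$, while that of $t/\sigma_t$ is $1/\sigma_t^3$. Hence $\bZ_t^\by\in\sigma_t\bZ_0+[0,t]^d$, which gives the second assertion. Finally, coupling $\bW_t$ with $\bX$ bounds the squared Wasserstein distance by $d(1-t)^2+d(1-t^2)=2d(1-t)$. \hfill$\Box$

\section{Proof of Proposition \ref{prop:approx}}\label{app:approx}

{\bf Step 1. The approximant.} Take $R=c(\log n)^{1/2}$ and $H=R/\tau$. Write $\bz=(\bx,\by,t)$ and $\mathcal{K}=[-R,R]^d\times\mathcal{Y}\times[0,T]$. Let $\rho(\bz,\bz')=\sum_{j=1}^s\lambda_j|z_j-z_j'|$, where $\lambda_j$ equals $\tau^{-2}$, $\omega_{R,T}$ or $6dR\tau^{-3}$ for a coordinate of $\bx$, $\by$ or $t$, respectively. By Lemma \ref{lem:reg} and Assumption \ref{as:lip}, each component $g$ of $\vF$ is bounded by $H$ and $1$-Lipschitz for $\rho$ on $\mathcal{K}$.

Cut each edge of $\mathcal{K}$ into $q=\lceil n^{c/(3s)}\rceil$ equal parts, and let $G$ be the resulting grid. Define
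\[
g^*(\bz)=\min\Big\{H,\ \min_{\bp\in G}h_\bp(\bz)\Big\},\qquad h_\bp(\bz)=g(\bp)+\rho(\bz,\bp),\qquad \bz\in\mathbb{R}^s,
\]
and let $\bv^*$ have the components $g^*$. Each $g^*$ takes values in $[-H,H]$, and is $1$-Lipschitz for $\rho$ as a minimum of such functions. By \eqref{eq:lower} and the Cauchy--Schwarz inequality, $\bv^*$ meets the constraints involving $K,\gamma_1,\gamma_2,\gamma_3$.

On $\mathcal{K}$ we have $g(\bz)\le h_\bp(\bz)\le g(\bz)+2\rho(\bz,\bp)$ for every $\bp$, so $|g^*-g|=\tO(1/q)$ there. The point $(\bW_t,\bY,t)$ lies outside $\mathcal{K}$ with probability at most $2de^{-(R-1)^2/2}$. At this point Lemma \ref{lem:reg} always gives $|g^*-g|\le(R+1+|\bW|_\infty)/\tau$, whose fourth moment is $\tO(1)$. The Cauchy--Schwarz inequality yields
\[
\|\bv^*-\vF\|^2=\tO\big(q^{-2}+e^{-(R-1)^2/4}\big)=n^{-\Omega(1)} .
\]

{\bf Step 2. The network.} If a sequence $h_0,\ldots,h_q$ is first nonincreasing and then nondecreasing, its descents telescope, and
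\begin{equation}\label{eq:valley}
\min_ih_i=(h_0)_+-(-h_0)_+-\sum_{i=1}^q(h_{i-1}-h_i)_+ .
\end{equation}
So one ReLU layer computes its minimum, whatever its length.

Fix $\bz\in\mathbb{R}^s$. Suppose that $\bp,\bp'\in G$ differ only in coordinate $j$, and that $p_j'$ lies between $p_j$ and $z_j$. Then
\[
h_{\bp'}(\bz)\le g(\bp)+\rho(\bp,\bp')+\rho(\bp',\bz)=h_\bp(\bz).
\]
Thus $h_\bp(\bz)$ is nonincreasing in $p_j$ on $\{p_j\le z_j\}$ and nondecreasing on $\{p_j\ge z_j\}$. Both properties survive minimization over other coordinates of $\bp$. They imply the hypothesis of \eqref{eq:valley}, whichever way the single step across $z_j$ goes. We can therefore minimize over $p_1,\ldots,p_s$ in turn, applying \eqref{eq:valley} to all grid lines of one direction in parallel.

The first layer computes the units $(z_j-p_j)_+$ and $(p_j-z_j)_+$, of which every $h_\bp$ is an affine function. The next $s$ layers compute $h=\min_\bp h_\bp$, and one more gives $g^*=H-(H-h)_+$. So $\bv^*$ has $s+2$ hidden layers of width $\mathcal{O}(q^s)$, and hence $\mathcal{O}(q^{2s})=o(n^c)$ parameters. They are bounded by $\max\{1,B,R,2H,\lambda_1,\ldots,\lambda_s\}=\tO(1)$. By \eqref{eq:size}, $\bv^*\in\FNN$. \hfill$\Box$

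\section{Proof of Proposition \ref{prop:gen}}\label{app:gen}

Consider the box $\mathcal{D}=[0,1]^d\times\mathcal{Y}\times[0,T]\times[-\log n,\log n]^d$, of dimension $D=s+d$. The derivatives of $\sigma_t$ and $t/\sigma_t$ are bounded by $\tau^{-3/2}=\tO(1)$ on $[0,T]$. Hence, by \eqref{eq:upper} and uniformly in $\bv\in\FNN$, the loss $\ell_\bv$ is $\tO(1)$-Lipschitz on $\mathcal{D}$, and $\ell_\bv\le\tO(1)(1+|\bw|_2^2)$ for all $\bw$.

Cut each edge of $\mathcal{D}$ into $q=\lceil n^{1/(4D)}\rceil$ equal parts. This partitions $\mathcal{D}$ into $q^D$ cells $A\times A'$, where $A$ concerns $(\bx,\by)$ and $A'$ concerns $(t,\bw)$. Let $\psi=(1+|\bw|_2^2)\,\mathbb{I}(|\bw|_\infty>\log n)$, so that $\int\psi\dd Q=\mathcal{O}(n^{-4})$ by the Gaussian tail bound. Consider the event on which
\[
|P_n(A)-P(A)|\le n^{-1/3}\ \text{ and }\ |Q_m(A')-Q(A')|\le n^{-1/3}\ \text{ for all cells},\qquad \int\psi\dd Q_m\le n^{-1}.
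\]
By the inequality of \citet{hoeffding1963}, a frequency in at least $n$ i.i.d.\ trials deviates from its mean by more than $n^{-1/3}$ with probability at most $2\exp(-2n^{1/3})$. With Markov's inequality for the last condition, the event fails with probability at most $4q^D\exp(-2n^{1/3})+\mathcal{O}(n^{-3})\le n^{-2}$.

On this event, the masses that $P_n\otimes Q_m$ and $P\otimes Q$ give to a cell differ by at most $2n^{-1/3}$. Replace $\ell_\bv$ on each cell by its value at the center, and by zero outside $\mathcal{D}$. This changes both $\widehat{\mathcal{L}}(\bv)$ and $\mathcal{L}(\bv)$ by $\tO(q^{-1}+n^{-1})$. Therefore, for all $\bv\in\FNN$ at once,
\[
|\widehat{\mathcal{L}}(\bv)-\mathcal{L}(\bv)|=\tO\big(q^{-1}+n^{-1}+q^Dn^{-1/3}\big)=n^{-\Omega(1)}.\tag*{$\Box$}
\]

\section{Proof of Proposition \ref{prop:stab}}\label{app:stab}

Let $\be=\bv-\vF$, $r=\log\log n$ and $\mathcal{S}=[-r-2,r+2]^d\times[0,T]$. Call $\by$ \emph{good} if
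\[
\int_0^T\!\!\int|\be(\bx,\by,t)|_2^2\,f_t(\bx\,|\,\by)\dd\bx\dd t\le n^{-b/2}.
\]
By Markov's inequality, $\bY$ is good with probability at least $1-n^{-b/2}$.

{\bf Step 1. A uniform bound on the velocity error.} Let $\by$ be good. The density $f_t$ is a mixture of Gaussians with means in $[0,1]^d$ and variance $\sigma_t^2\in[\tau,1]$. Since $a<1$, on $\mathcal{S}$ we have
\[
f_t(\bx\,|\,\by)\ge(2\pi)^{-d/2}\exp\{-d(r+3)^2/(2\tau)\}=n^{-o(1)} .
\]
Hence $\int_{\mathcal{S}}|\be|_2^2\dd\bx\dd t\le n^{-b/2+o(1)}$. Every point of $\mathcal{S}$ belongs to a cube in $\mathcal{S}$ of side $\delta=n^{-b/(4d+4)}$. This cube has volume $n^{-b/4}$, so $|\be|_2^2\le n^{-b/4+o(1)}$ somewhere in it. By Lemma \ref{lem:reg} and \eqref{eq:upper}, $\be$ is $\tO(1)$-Lipschitz in $(\bx,t)$ on $\mathcal{S}$. Thus
\begin{equation}\label{eq:sup}
\sup_{(\bx,t)\in\mathcal{S}}|\be(\bx,\by,t)|_2\le n^{-b/8+o(1)}+\tO(\delta)=n^{-\Omega(1)} .
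\end{equation}

{\bf Step 2. Comparison of the paths.} Let $\by$ be good and $|\bZ_0|_\infty\le r$. Put $\Delta_t=|\tilde\bZ_t^\by-\bZ_t^\by|_2$, and let $t_*\le T$ be the largest time such that $\Delta_t\le1$ on $[0,t_*]$. By Theorem \ref{thm:flow}, $(\tilde\bZ_t^\by,t)\in\mathcal{S}$ for $t\le t_*$. For such $t\in(t_k,t_{k+1})$ we have $|\tilde\bZ_t^\by-\tilde\bZ_{t_k}^\by|_2\le K/N$, so
\[
\Big|\frac{\mathrm{d}\tilde\bZ_t^\by}{\mathrm{d}t}-\vF(\tilde\bZ_t^\by,\by,t)\Big|_2
\le\frac{d^{1/2}(\gamma_1K+\gamma_3)}{N}+\sup_{\mathcal{S}}|\be|_2=:\eta .
\]
Here $\eta=n^{-\Omega(1)}$ by \eqref{eq:TN}, \eqref{eq:upper} and \eqref{eq:sup}. Lemma \ref{lem:reg} gives $\Delta_t\le\eta+d\int_0^t(1-u)^{-2}\Delta_u\dd u$. By Gr\"onwall's inequality, for $t\le t_*$,
\[
\Delta_t\le\eta\exp\Big\{d\int_0^T(1-u)^{-2}\dd u\Big\}\le\eta\,e^{d/\tau}=\eta\,n^{o(1)}=n^{-\Omega(1)} .
\]
This is less than $1$, so continuity forces $t_*=T$. Hence $\Delta_T=n^{-\Omega(1)}$.

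{\bf Step 3. The remaining conditions and starting points.} Draw the condition from $p_y$, independently of $\bZ_0$. Step 2 applies outside an event of probability at most $n^{-b/2}+2de^{-r^2/2}$. In all cases, Theorem \ref{thm:flow} and $|\bv|_2\le K$ give $\Delta_T\le K+d^{1/2}(2|\bZ_0|_\infty+1)$, so $\mathbb{E}\Delta_T^4=\tO(1)$. The pair $(\tilde\bZ_T^\by,\bZ_T^\by)$ is a coupling of the two laws in the proposition. By the Cauchy--Schwarz inequality,
\[
\int W_2^2\big(\tilde p_T^{\,\bv}(\cdot\,;\by),f_T(\cdot\,|\,\by)\big)\,p_y(\by)\dd\by
\le\mathbb{E}\Delta_T^2\le n^{-\Omega(1)}+\tO\big(n^{-b/4}+e^{-r^2/4}\big).
\]
The right side is $o(\tau)$, because $e^{-r^2/4}=(\log n)^{-r/4}$ decays faster than every power of $\log n$. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem[Albergo and Vanden-Eijnden(2023)]{albergo2023}
Albergo, M.~S. and Vanden-Eijnden, E. (2023). Building normalizing flows with stochastic interpolants, {\it International Conference on Learning Representations}.

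\bibitem[Beck et~al.(2022)]{beck2022}
Beck, C., Jentzen, A. and Kuckuck, B. (2022). Full error analysis for the training of deep neural networks, {\it Infinite Dimensional Analysis, Quantum Probability and Related Topics} {\bf 25}(2).

\bibitem[Benton et~al.(2024)]{benton2024}
Benton, J., Deligiannidis, G. and Doucet, A. (2024). Error bounds for flow matching methods, {\it Transactions on Machine Learning Research}.

\bibitem[Chang et~al.(2024)]{chang2024}
Chang, J., Ding, Z., Jiao, Y., Li, R. and Yang, J.~Z. (2024). Deep conditional distribution learning via conditional F\"ollmer flow, {\it arXiv:2402.01460}.

\bibitem[Gao and Jiao(2026)]{gao2026}
Gao, Y. and Jiao, Y. (2026). Optimal rates for distribution learning with flow matching on compact domains, {\it arXiv:2612.24225}.

\bibitem[He et~al.(2026)]{he2026}
He, Y., Yin, Q., Cao, Y., Fan, J. and Liu, H. (2026). A theory on flow matching with neural networks, {\it arXiv:2606.10089}.

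\bibitem[Hoeffding(1963)]{hoeffding1963}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables, {\it Journal of the American Statistical Association} {\bf 58}: 13--30.

\bibitem[Hong et~al.(2026)]{hong2026}
Hong, R., Ghoukasian, H. and Kratsios, A. (2026). A maximally-stable Lipschitz regression formula from noisy samples on metric spaces with a ReLU-MLP realization on $\mathbb{R}^d$, {\it arXiv:2609.03129}.

\bibitem[Hong and Kratsios(2024)]{hong2024}
Hong, R. and Kratsios, A. (2024). Bridging the gap between approximation and learning via optimal approximation by ReLU MLPs of maximal regularity, {\it arXiv:2409.12335}.

\bibitem[Lipman et~al.(2023)]{lipman2023}
Lipman, Y., Chen, R.~T.~Q., Ben-Hamu, H., Nickel, M. and Le, M. (2023). Flow matching for generative modeling, {\it International Conference on Learning Representations}.

\bibitem[McShane(1934)]{mcshane1934}
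McShane, E.~J. (1934). Extension of range of functions, {\it Bulletin of the American Mathematical Society} {\bf 40}: 837--842.

\bibitem[Xu and Mannor(2012)]{xu2012}
Xu, H. and Mannor, S. (2012). Robustness and generalization, {\it Machine Learning} {\bf 86}: 391--423.

\bibitem[Zhou(2026)]{zhou2026}
Zhou, Y. (2026). Small score and velocity estimation errors do not guarantee Wasserstein convergence in diffusion and flow matching, {\it arXiv:2607.08757}.

\bibitem[Zhou and Liu(2025)]{zhou2025}
Zhou, Z. and Liu, W. (2025). An error analysis of flow matching for deep generative modeling, {\it International Conference on Machine Learning}, PMLR {\bf 267}: 78903--78932.

\end{thebibliography}
\end{document}
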